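# Sharp Discretization Bounds, Uniform in the Degree, for Best Monotone Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best uniform approximation of a continuous function by polynomials of degree at most $n$ with nonnegative $r$th derivative can be replaced by a linear program on a grid. For grids which contain the endpoints and whose spacing is at most one tenth of $\sqrt{1-x^2}/n+1/n^2$, the resulting error is bounded with constants depending only on $r$. A linear correction of the discrete solution satisfies the constraint everywhere and does not raise the degree. When $n\ge r+2$, the bound for the optimal value is of the best possible order on every such grid. On the extrema of a Chebyshev polynomial, slightly more than $n/2$ points suffice.

**1. Introduction.** Let $f$ be continuous on $[-1,1]$, let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and for $1\le r\le n$ put $K_r=\{p\in\mathcal P_n: p^{(r)}\ge0\text{ on }[-1,1]\}$. We are concerned with computing
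$$E=\min_{p\in K_r}\|f-p\|=\|f-p^*\|$$
in the uniform norm, together with a member of $K_r$ whose error is close to $E$. The basic theory is due to Lorentz and Zeller [10]. Lewis [9] imposed both the error bound and the constraint only on a grid $X$ of points $-1=x_0<\dots<x_m=1$. This gives a linear program, with value $\lambda$ and solution $p$. Let $2\delta$ be the largest gap of $X$ and $\omega$ the modulus of continuity. His main theorem, proved for $r=2$, states that for fixed $f$ and $n$ we have $p\to p^*$ as $\delta\to0$, and
$$E-\|f-p\|\le C_1\delta^2,\qquad \|f-p\|-E\le\omega(f;\delta)+C_2\delta. \tag{1.1}$$
The constants depend on $f$ and $n$, and the proof gives a $C_1$ containing the factor $n^8$.

Second-order rates for smooth data are known for unconstrained approximation [5] and for general semi-infinite programs (Still [12]). These results also concern a fixed problem. Without constraints, dependence on the degree is controlled by the inequalities of Ehlich and Zeller [6]. With constraints, one must in addition repair the sign of $p^{(r)}$ without raising the degree, and we know of no earlier bound on the cost of this that is sharp and uniform in $n$.

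Our purpose is to supply such a bound. Put
$$\varphi(x)=\sqrt{1-x^2},\qquad \rho(x)=\frac{\varphi(x)}n+\frac1{n^2},\qquad \kappa=\max_i\ \max_{x_{i-1}\le x\le x_i}\frac{x_i-x_{i-1}}{\rho(x)}.$$
Let $If$ be the piecewise linear interpolant of $f$ on $X$, let $e(f)=\|f-If\|$, and let $\Omega(f;t)$ be the second modulus of smoothness of $f(\cos\theta)$. For $\kappa\le1/10$ we construct from $p$ a polynomial $q\in K_r$ with
$$\lambda\le E\le\|f-q\|\le\lambda+e(f)+C\kappa^2\Omega(f;1/n),$$
where $C$ depends only on $r$. Both inequalities in (1.1) receive counterparts with such constants. For equally spaced grids with $m\ge20n^2$ and $n\ge r+2$, the best $C_1$ valid for all $\|f\|\le1$ turns out to be of exact order $n^4$, for every $r$.

Two ingredients are borrowed. Shape-preserving operators built from repeated integrals of Jackson-type kernels go back to Beatson; see Cao and Gonska [2] and the related construction in [8]. Positive kernels were combined with quadrature by Bojanic and Shisha [1], and by Cristancho and Velasco [3], who used them to pass from nonnegativity at cubature nodes to nonnegativity on a sphere. The main new step here is the pointwise inequality of Theorem 2, which applies to derivatives and to irregular grids.

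Section 2 describes the smoothing operator. Section 3 gives the corrected procedure and its error. Section 4 constructs examples showing that the bound is attained in order.

**2. Smoothing.** From now on, $c$ and $C$ denote positive constants depending only on $r$, which may change from line to line. With $F(\theta)=f(\cos\theta)$,
$$\Omega(f;t)=\sup_{0\le u\le t}\ \max_\theta|F(\theta+u)-2F(\theta)+F(\theta-u)|.$$
This is a seminorm in $f$, and $\Omega(f;at)\le(1+a)^2\Omega(f;t)$. Also
$$\Omega(f;t)\le4\|f\|,\qquad \Omega(f;t)\le t^2\big(\|\varphi^2f''\|+\|f'\|\big), \tag{2.1}$$
the latter when $f'$ is Lipschitz.

LEMMA 1. (i) *If $G$ is a trigonometric polynomial of degree at most $M\ge1$, then, with integrals over a period,*
$$\|G\|\le\frac{2M+1}{2\pi}\int|G|,\qquad \int|G''|\le M^2\int|G|,$$
$$\|G''\|\le2M^2\max_\theta|G(\theta+1/M)-2G(\theta)+G(\theta-1/M)|.$$

(ii) *If $R\in\mathcal P_{2n}$, then $\|R'\|\le4n^2\|R\|$. For integers $s,k\ge0$, there is $C(s,k)$, independent of $n$ and $R$, with*
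$$\|\rho^{s+k}R^{(k)}\|\le C(s,k)\|\rho^sR\|.$$

*Proof.* The first inequality follows by bounding the Fourier coefficients. The others are the classical inequalities of Zygmund, Stechkin, Markov and Dzyadyk; see [4, Chapters 4 and 8] and [14, Section 4.8].

For $0\le j\le r$, write
$$d\mu_j(y)=\pi^{-1}\varphi(y)^{2j-1}dy,\qquad \Lambda_j(x)=n\,(n\rho(x))^{-2j}.$$
Let $T_k$ be the Chebyshev polynomials. The following operator is of known type. We give the construction because we need the lower bound (2.4).

THEOREM 1. *For $n\ge r$ there is $H\in\mathcal P_n$, nonnegative on $[-1,1]$ with $\int H\,d\mu_0=1$, such that the operator $L=L_n$ defined by*
$$Lf(\cos\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\cos(\theta-u))H(\cos u)\,du$$
*satisfies*
$$\|f-Lf\|\le C\,\Omega(f;1/n). \tag{2.2}$$
*For $0\le j\le r$ and every polynomial $p$,*
$$(Lp)^{(j)}(x)=\int W_j(x,y)\,p^{(j)}(y)\,d\mu_j(y), \tag{2.3}$$
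*where $W_j\ge0$ on $[-1,1]^2$, $W_j(x,\cdot)\in\mathcal P_{n-j}$, and $\int W_j(x,y)\,d\mu_j(y)\le1$. Moreover,*
$$W_j(x,y)\ge c\Lambda_j(x)\quad\text{if }|\arccos x-\arccos y|\le1/n. \tag{2.4}$$

*Proof.* Let $\ell=\lfloor(n-r)/(r+2)\rfloor+1$, so that $cn\le\ell\le n$. Define $J\in\mathcal P_{n-r}$ and $H_0\in\mathcal P_n$ by
$$J(\cos\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^{2r+4},\qquad H_0(t)=\int_{-1}^t(t-u)^{r-1}J(u)\,du.$$
We have $0\le J(u)\le C(1+n^2(1-u))^{-r-2}$ on $[-1,1]$, and $J(u)\ge(2/\pi)^{2r+4}$ on $[1-2n^{-2},1]$. Hence, for $0\le j\le r$, the derivative $H_0^{(j)}$ is nonnegative on $[-1,1]$ and at least $cn^{2j-2r}$ on $[1-n^{-2},1]$. Using $t-u\le1-u$, we also find
$$H_0(t)\le Cn^{-2r}(1+n^2(1-t))^{-2}.$$
Thus $\int H_0\,d\mu_0$ lies between $cn^{-2r-1}$ and $Cn^{-2r-1}$. The polynomial $H=H_0/\int H_0\,d\mu_0$ therefore satisfies
$$H(\cos u)\le Cn(1+n|u|)^{-4}\ \ (|u|\le\pi),\qquad H^{(j)}\ge cn^{2j+1}\ \text{ on }[1-n^{-2},1]. \tag{2.5}$$
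The first bound and $\Omega(f;u)\le(1+nu)^2\Omega(f;1/n)$ give (2.2).

Write $H=1+2\sum_{k=1}^n\gamma_kT_k$, and put $\gamma_0=1$ and $\gamma_k=0$ for $k>n$. Then $LT_k=\gamma_kT_k$ and $|\gamma_k|\le1$. For $j=0$, all assertions hold with
$$W_0(\cos\theta,\cos\tau)=\tfrac12\big[H(\cos(\theta-\tau))+H(\cos(\theta+\tau))\big].$$

Let $j\ge1$. The $T_k^{(j)}$, $k\ge j$, are the ultraspherical polynomials orthogonal for $\mu_j$, and
$$\nu_k:=\int (T_k^{(j)})^2d\mu_j=\frac12\prod_{i=0}^{j-1}(k^2-i^2)=\frac{(2j-1)!!}2\,T_k^{(j)}(1).$$
So (2.3) holds with $W_j(x,y)=\sum_{k=j}^n\gamma_kT_k^{(j)}(x)T_k^{(j)}(y)/\nu_k$. Taking $p=T_j$ shows that $\int W_j\,d\mu_j=\gamma_j\le1$.

Put $\xi=xy+\varphi(x)\varphi(y)\cos\psi$. Gegenbauer's product formula [11, Section 18.17] says that $T_k^{(j)}(x)T_k^{(j)}(y)/T_k^{(j)}(1)$ is the mean of $T_k^{(j)}(\xi)$ over $0\le\psi\le\pi$ with weight $\sin^{2j-1}\psi$. Consequently
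$$W_j(x,y)=c_j\int_0^\pi H^{(j)}(\xi)\sin^{2j-1}\psi\,d\psi\ge0,$$
where $c_j>0$ depends only on $j$.

Finally, let $x=\cos\theta$ and $y=\cos\tau$, with $\theta,\tau\in[0,\pi]$ and $|\theta-\tau|\le1/n$. Both $\varphi(x)$ and $\varphi(y)$ are at most $n\rho(x)$. For $0\le\psi\le\psi_0:=1/(n^2\rho(x))\le1$, it follows that
$$1-\xi=1-\cos(\theta-\tau)+\varphi(x)\varphi(y)(1-\cos\psi)\le n^{-2}.$$
By (2.5), $W_j(x,y)\ge cn^{2j+1}\psi_0^{2j}=c\Lambda_j(x)$. This proves the theorem.

Note that $L$ maps into $\mathcal P_n$ and reproduces constants. It increases neither the norm, nor $\Omega$, nor the degree of a polynomial.

**3. Corrected Procedure; Discretization Error.** The discrete problem is the linear program
$$\lambda=\min\Big\{\max_{x\in X}|f(x)-p(x)|:\ p\in\mathcal P_n,\ p^{(r)}\ge0\text{ on }X\Big\}. \tag{3.1}$$
Since $p^*$ is admissible, $\lambda\le E$. We shall correct a solution $p$ by mixing it with a small multiple of $Lp$, which amounts to rescaling its Chebyshev coefficients. The analysis uses three lemmas. By a *gap* we mean an interval $[x_{i-1},x_i]$.

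LEMMA 2. *If $\kappa\le1/10$ and $x,y$ lie in the same gap, then $|\arccos x-\arccos y|\le2/(3n)$ and $\rho(y)\le2\rho(x)$.*

*Proof.* Write the gap as $[\cos(\sigma+\alpha),\cos(\sigma-\alpha)]$, with $0<\alpha\le\sigma\le\pi-\alpha$, and put $t=\sin\alpha\le\sin\sigma$. Its length is $2t\sin\sigma$, so
$$\frac1{10}\ge\frac{2t\sin\sigma}{n^{-1}\sin\sigma+n^{-2}}\ge\frac{2(nt)^2}{nt+1}.$$
Hence $nt\le1/4$, and $2\alpha=2\arcsin t\le8t/3\le2/(3n)$. The second assertion follows from $|\varphi(x)-\varphi(y)|\le1/n$.

LEMMA 3. *Let $0\le j\le r$ and $R\in\mathcal P_{2n-2j}$. Then, on $[-1,1]$,*
$$\rho^k|R^{(k)}|\le C\Lambda_j\int|R|\,d\mu_j,\qquad k=0,1,2. \tag{3.2}$$
*If $\kappa\le1/10$ and $R\ge0$ on $X$, then*
$$\int|R|\,d\mu_j\le2\int R\,d\mu_j. \tag{3.3}$$

*Proof.* The trigonometric polynomial $G(\theta)=R(\cos\theta)\sin^{2j}\theta$ has degree at most $2n$. The means of $G$ and $|G|$ are $\int R\,d\mu_j$ and $\int|R|\,d\mu_j$. By Lemma 1(i),
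$$\|\varphi^{2j}R\|\le(4n+1)\int|R|\,d\mu_j.$$
If $Q$ is a polynomial and $S=\varphi^2Q\in\mathcal P_{2n}$, then $|S(x)|\le(1-|x|)\|S'\|$, so Markov's inequality gives $\|Q\|\le4n^2\|S\|$. Applying this $j$ times, we get $\|R\|\le(4n^2)^j\|\varphi^{2j}R\|$. Therefore
$$\|(n\rho)^{2j}R\|\le Cn\int|R|\,d\mu_j,$$
and Lemma 1(ii) with $s=2j$ yields (3.2).

Under the further hypotheses, Lemma 2 shows that each component $\Delta$ of $\{G<0\}$ on the circle has length at most $2/(3n)$. As $G$ vanishes at the ends of $\Delta$, the Green's function of $d^2/d\theta^2$ gives $\int_\Delta|G|\le\frac18|\Delta|^2\int_\Delta|G''|$. Summing over the components,
$$\int_{\{G<0\}}|G|\le\frac1{18n^2}\int|G''|\le\frac29\int|G|.$$
Thus $\int G\ge\frac59\int|G|$, which implies (3.3).

LEMMA 4. *If $g\in\mathcal P_n$, then $e(g)\le C\kappa^2\Omega(g;1/n)$.*

*Proof.* Let $G(\theta)=g(\cos\theta)$. Since $G'(0)=G'(\pi)=0$, we have $\|g'\|\le\frac\pi2\|G''\|$. The identity $G''=\varphi^2g''-xg'$ then gives $\|\varphi^2g''\|\le3\|G''\|$, and Markov's inequality gives $\|g''\|\le Cn^2\|G''\|$. By Lemma 1(i),
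$$\|\rho^2g''\|\le Cn^{-2}\|G''\|\le C\Omega(g;1/n).$$
The error formula for linear interpolation gives $e(g)\le\frac18\kappa^2\|\rho^2g''\|$, and the lemma follows.

We can now bound the violation of the constraint. The bound is itself a derivative of a polynomial in $\mathcal P_n$, and so it also supplies the correction.

THEOREM 2. *There is a constant $B>0$, depending only on $r$, with the following property. If $\kappa\le1/10$, $0\le j\le r$, $p\in\mathcal P_n$, and $p^{(j)}\ge0$ on $X$, then*
$$\big|p^{(j)}-I(p^{(j)})\big|\le B\kappa^2(Lp)^{(j)}\quad\text{on }[-1,1].$$
*In particular, $(Lp)^{(j)}\ge0$ and $(p+B\kappa^2Lp)^{(j)}\ge0$ on $[-1,1]$.*

*Proof.* Fix $x$ in a gap $\Delta$. Set
$$P=p^{(j)},\qquad W=W_j(x,\cdot),\qquad R=PW,\qquad A=(Lp)^{(j)}(x).$$
Then $R\in\mathcal P_{2n-2j}$ and $R\ge0$ on $X$. By (2.3) and (3.3), $\int|R|\,d\mu_j\le2A$.

Apply (3.2) to $R$ and to $W$, and use Lemma 2 and (2.4). For $y\in\Delta$ and $k=0,1,2$, this gives
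$$|R^{(k)}(y)|\le\frac{CA\Lambda_j(x)}{\rho(x)^k},\qquad |W^{(k)}(y)|\le\frac{C\Lambda_j(x)}{\rho(x)^k},\qquad W(y)\ge c\Lambda_j(x).$$
Differentiating $P=R/W$ twice, we obtain $|P''|\le CA\rho(x)^{-2}$ on $\Delta$. Hence
$$|P(x)-IP(x)|\le\tfrac18|\Delta|^2\max_\Delta|P''|\le C\kappa^2A.$$
The last assertion follows because $IP\ge0$.

Our principal result follows by applying Theorem 2 both to the constraint and to the error curve.

THEOREM 3. *Let $f$ be continuous on $[-1,1]$, let $1\le r\le n$, and let $X$ contain $\pm1$ and satisfy $\kappa\le1/10$. Let $p$ be any solution of* (3.1), *and put*
$$\eta=B\kappa^2,\qquad q=\frac{p+\eta Lp}{1+\eta}.$$
*Then $q\in K_r$ and, with $C$ depending only on $r$,*
$$\lambda\le E\le\|f-q\|\le\lambda+e(f)+C\kappa^2\Omega(f;1/n). \tag{3.4}$$
*The uncorrected solution satisfies*
$$E-\|f-p\|\le C\kappa^2\Omega(f;1/n), \tag{3.5}$$
$$\|f-p\|-E\le e(f)+C\kappa^2\big(E+\Omega(f;1/n)\big). \tag{3.6}$$

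*Proof.* Theorem 2 with $j=r$ shows that $q\in K_r$, so $E\le\|f-q\|$. Write $\Omega=\Omega(f;1/n)$, $g=Lf$ and $\varepsilon=\|f-g\|$. By (2.2) and Lemma 4,
$$\varepsilon\le C\Omega,\qquad e(g)\le C\kappa^2\Omega.$$
Since $\|f-Lp\|\le\varepsilon+\|f-p\|$, we have $\|f-q\|\le\|f-p\|+\eta\varepsilon$. This proves (3.5).

For $\sigma=\pm1$, put
$$u_\sigma=\lambda+\varepsilon+\sigma(p-g),\qquad v_\sigma=\lambda+\sigma(p-f).$$
Both are nonnegative on $X$. Moreover $u_\sigma\in\mathcal P_n$ and $v_\sigma=u_\sigma-\varepsilon+\sigma(g-f)$. Theorem 2 with $j=0$, applied to $u_\sigma$, gives
$$v_\sigma\ge v_\sigma-Iv_\sigma\ge-\eta Lu_\sigma-e(g)-e(f). \tag{3.7}$$
As $\|f-Lg\|\le2\varepsilon$, we have $Lu_\sigma\le\lambda+\sigma(Lp-f)+3\varepsilon$. Therefore
$$(1+\eta)\big(\lambda+\sigma(q-f)\big)=v_\sigma+\eta\big(\lambda+\sigma(Lp-f)\big)\ge-e(f)-e(g)-3\eta\varepsilon.$$
Taking both signs proves (3.4).

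Finally, $Lu_1$ and $Lu_{-1}$ are nonnegative by Theorem 2, and their sum is $2(\lambda+\varepsilon)$. So (3.7) gives
$$\|f-p\|\le\lambda+e(f)+e(g)+2\eta(\lambda+\varepsilon).$$
Since $\lambda\le E$, this proves (3.6) and the theorem.

To compare with (1.1), note that $\kappa\le2n^2\delta$ and $e(f)\le\frac32\omega(f;\delta)$, while $e(f)\le\frac12\delta^2\|f''\|$ for $f\in C^2$. If $f$ is a uniform limit of polynomials with nonnegative $r$th derivative, then $Lf\in K_r$ by (2.3). In that case $E\le C\Omega(f;1/n)$, and $E$ may be deleted from the right side of (3.6).

For equally spaced points, $\kappa=2n^2/m$. Thus, when $m\ge20n^2$,
$$E-\|f-p\|\le C\frac{n^4}{m^2}\|f\|,\qquad \|f-q\|-E\le C\frac{n^2}{m^2}\big(\|f'\|+\|f''\|\big), \tag{3.8}$$
the second for $f\in C^2$. For the points $x_i=-\cos(i\pi/m)$ with $m\ge32n$, we have $\kappa\le\pi n/m<1/10$, and the factor $n^2$ in the second bound disappears. On these points, far coarser grids can be used as well.

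THEOREM 4. *Let $f$ be continuous, $1\le r\le n$, and $x_i=-\cos(i\pi/m)$ for $0\le i\le m$. Suppose that $N=2m-1-n\ge r$. If $p$ solves* (3.1), *then $L_Np\in K_r$ and*
$$\lambda\le E\le\|f-L_Np\|\le\lambda+C\,\Omega(f;1/N),$$
*with $C$ depending only on $r$.*

*Proof.* In this proof $H$, $W_r$ and $\gamma_1$ refer to $L_N$. Averaging over the points $\theta_i=i\pi/m$, $0\le i<2m$, gives the exact mean of every trigonometric polynomial of degree at most $2m-1=n+N$. Applying this to $W_r(x,\cos\tau)p^{(r)}(\cos\tau)\sin^{2r}\tau$, we see from (2.3) that $(L_Np)^{(r)}\ge0$. Since $L_N$ does not raise the degree, $L_Np\in K_r$.

For the same reason, the positive operator
$$\widetilde LF(\theta)=\frac1{2m}\sum_iF(\theta_i)H(\cos(\theta-\theta_i))$$
agrees with convolution by $H(\cos u)$ on trigonometric polynomials of degree at most $n$. With $F(\theta)=f(\cos\theta)$, it follows that
$$\|f-L_Np\|\le\lambda+\|F-\widetilde LF\|.$$

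We finish by Korovkin's argument. Let $G(\theta)=L_Nf(\cos\theta)$. By (2.2) and Lemma 1(i),
$$\|F-G\|+N^{-2}\|G''\|\le C\Omega(f;1/N).$$
Taylor's formula and $\|G'\|\le\pi\|G''\|$ give
$$|G(\theta+u)-G(\theta)-G'(\theta)\sin u|\le C\|G''\|(1-\cos u).$$
Since $\widetilde L$ agrees with the convolution in degree one, $\|G-\widetilde LG\|\le C(1-\gamma_1)\|G''\|$. Also $1-\gamma_1\le CN^{-2}$, by (2.2) applied to $T_1$. Hence
$$\|F-\widetilde LF\|\le2\|F-G\|+\|G-\widetilde LG\|\le C\Omega(f;1/N),$$
as required.

In particular, for fixed $r$ and continuous $f$, we have $E-\lambda\to0$ on these grids whenever $2m-n\to\infty$.

**4. Extremal Examples.** If $n\le r+1$, then $p^{(r)}$ is linear, so $p\in K_r$ and the left side of (3.5) is not positive. In all other cases, (3.5) and the bound for $E-\lambda$ in (3.4) are attained up to a constant on each individual grid.

THEOREM 5. *Let $n\ge r+2$, and let $X$ contain $\pm1$ and satisfy $\kappa\le1/10$. There is a nonconstant $f\in\mathcal P_n$ for which $p=f$ solves* (3.1), *so that $\lambda=\|f-p\|=0$, while*
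$$E\ge c\big(e(f)+\kappa^2\Omega(f;1/n)\big).$$
*If $X$ is equally spaced, then also $E\ge c\kappa^2\|f\|$. Here $c>0$ depends only on $r$.*

*Proof.* By Lemma 4, we may disregard $e(f)$. Choose a gap at which $\kappa$ is attained, with midpoint $y=\cos\tau$ and length $h$. Reflecting $X$ and replacing $f(x)$ by $(-1)^rf(-x)$ if necessary, assume $0\le\tau\le\pi/2$. Put $d=\rho(y)$ and $s=1-y+n^{-2}$. By Lemma 2 and the definitions,
$$\tfrac12\kappa d\le h\le\kappa d,\qquad s\le n^2d^2\le4s,\qquad n^{-2}\le d\le2s. \tag{4.1}$$
For equal spacing the gap is the last one, and $s\le2n^{-2}$. For $x=\cos\theta$, $0\le\theta\le\pi$, and $t=1+n|\theta-\tau|$, we have
$$\varphi(x)\le ndt,\qquad |x-y|\le dt^2. \tag{4.2}$$

We shall choose a nonzero $S\in\mathcal P_{n-r-2}$, nonnegative on $[-1,1]$, and define $f$ by
$$f^{(r)}(x)=P(x):=\big((x-y)^2-h^2/4\big)S(x),\qquad f^{(i)}(0)=0\quad(0\le i<r).$$
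Then $P\ge0$ on $X$, so $f$ solves (3.1). Since $(p^*-f)^{(r)}(y)\ge h^2S(y)/4$, Lemma 1(ii) gives
$$E\ge c\kappa^2d^{r+2}S(y). \tag{4.3}$$
For $n$ below any bound depending only on $r$, the choice $S=1$ now proves the theorem. We therefore assume $n$ large.

(i) *Suppose $r\le2$.* Let $\ell=\lfloor(n-r-2)/5\rfloor+1$ and
$$D(\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^{10},\qquad S(\cos\theta)=D(\theta-\tau)+D(\theta+\tau).$$
Then $S(y)\ge1$ and $S\le Ct^{-10}$. By (4.2), $|P|\le Cd^2t^{-6}$, and so
$$\int|P|\,dx\le Cd^3,\qquad \|\varphi^2P\|\le Cn^2d^4,\qquad \int\varphi^2|P|\,dx\le Cn^2d^5.$$
If $r=1$, then $\Omega(f;1/n)\le4\|f\|\le Cd^3$. If $r=2$, then (2.1) gives $\Omega(f;1/n)\le Cd^4$. In that case also $\|f\|\le\int\varphi^2|P|\,dx$, which is at most $Cd^4$ for equal spacing. Comparison with (4.3) proves the assertions.

(ii) *Suppose $r\ge3$.* Here we replace (4.3) by a bound obtained from quadrature. Put
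$$V(x)=(1-x^2)^{r-1},\qquad b(x)=1+s-x,\qquad w=V/b^2.$$
We use the theorem on canonical representations [7, Chapter II, Section 3]. For a weight positive on $(-1,1)$, a degree $M$, and a prescribed interior point, it provides a quadrature rule exact on $\mathcal P_M$ with positive weights and nodes in $[-1,1]$. The prescribed point is a node, and the number of nodes, with interior nodes counted twice, is at most $M+2$. Take such a rule for $w$, $M=n-r+2$ and the point $y$. Call its nodes $z_i$ and its weights $w_i$.

We first locate two nodes near $y$. The weights $w_ib(z_i)^2$ give a rule for $V$ which is exact on $\mathcal P_{n-r}$. Let $U$ be the orthogonal polynomial for $V$ of degree $k=\lfloor(n-r)/2\rfloor$, and let $\alpha<\beta$ be consecutive zeros of $U$. Then $[\alpha,\beta]$ contains a node. Otherwise $U^2/((x-\alpha)(x-\beta))$, whose integral against $V$ is zero, would be nonnegative at all nodes. Then $U$ would vanish at all nodes, contrary to $\int U^2V\,dx>0$.

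The zeros of $U$ are $\cos((i\pi+O(1))/k)$, uniformly in $i$ and $k$ [13, Theorem 8.9.1]. So, for large $n$, there are two interior nodes immediately to the left of $z_0=y$, and by (4.2) they satisfy
$$y-Cd\le z_2<z_1<y. \tag{4.4}$$

Let $S$ be a positive multiple of the product, over all nodes other than $z_0,z_1,z_2$, of the factors $(x-z_i)^2$ for interior nodes and $1\mp x$ for nodes $\pm1$. Its degree is at most $M+2-6=n-r-2$. Normalize $S$ so that the positive numbers $a_i=w_iS(z_i)$, $i=0,1,2$, have sum 1. Then
$$\int QSw\,dx=\sum_{i=0}^2a_iQ(z_i)\qquad(Q\in\mathcal P_4). \tag{4.5}$$

Put $Z(x)=(x-z_1)(x-z_2)$. We claim that
$$a_0Z(y)\ge cd^2. \tag{4.6}$$
Since $b(z_i)\le Cs$ for $i\le2$, the choice $Q=b^2$ gives $\int SV\,dx\le Cs^2$. Lemma 1(ii), applied to a primitive of $SV$, yields $\rho SV\le Cs^2$. As $b\ge s$, it follows that $Sw\le C/\rho$.

If $x\in[-1,1]$ is within $d/4$ of $z_1$ or $z_2$, then $-3/4\le x\le y+d/4$, because $n$ is large. For such $x$, (4.1) gives
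$$n^2\rho(x)^2\ge\tfrac14(1-x+n^{-2})\ge s/8,$$
so $S(x)w(x)\le C/d$. Hence, for a sufficiently small $\zeta>0$ depending only on $r$, at least half of the probability measure $Sw\,dx$ lies farther than $\zeta d$ from both $z_1$ and $z_2$. Therefore
$$a_0Z(y)^2=\int Z^2Sw\,dx\ge\tfrac12(\zeta d)^4.$$
Since $0<Z(y)\le Cd^2$, this proves (4.6).

Now consider the functional
$$\Phi(u)=\int u^{(r)}Zw\,dx=\sum_iw_iZ(z_i)u^{(r)}(z_i),\qquad u\in\mathcal P_n.$$
The nodes $z_1,z_2$ are consecutive, so $Z\ge0$ at every node and $\Phi(p^*)\ge0$. By (4.5) and (4.6),
$$\Phi(f)=-a_0Z(y)h^2/4\le-c\kappa^2d^4.$$

To bound the norm of $\Phi$, write
$$\Psi:=Zw=V\Big(1-\frac{b(z_1)}b\Big)\Big(1-\frac{b(z_2)}b\Big).$$
We have $s\le b\le4$, and $|V^{(i)}|\le Cb^{r-1-i}$ for $0\le i\le r$. Leibniz's rule gives $|(\Psi-V)^{(i)}|\le Cs\,b^{r-2-i}$ for these $i$. In particular,
$$\|\Psi^{(r-1)}\|\le C,\qquad \int|\Psi^{(r)}|\,dx\le C+C\int sb^{-2}\,dx\le C.$$
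The derivatives of $\Psi$ of orders $0,\dots,r-2$ vanish at $\pm1$. Integrating by parts $r$ times, we get $|\Phi(u)|\le C\|u\|$. Taking $u=p^*-f$ gives
$$E\ge c\kappa^2d^4. \tag{4.7}$$

It remains to estimate $f$. By Taylor's formula,
$$(r-1)!\,f(x)=\int_0^1P(v)(x-v)_+^{r-1}dv+(-1)^r\int_{-1}^0P(v)(v-x)_+^{r-1}dv.$$
Each truncated power has norm $(1-|v|)^{r-1}\le V(v)$. By (2.1) and $r\ge3$, its modulus $\Omega(\,\cdot\,;1/n)$ is at most
$$C\min\{(1-|v|)^{r-1},\ n^{-2}(1-|v|)^{r-2}\}\le\frac{CV(v)}{1+n^2(1-|v|)}.$$
Furthermore,
$$\frac{b(v)^2}{1+n^2(1-|v|)}\le CY(v),\qquad\text{where } Y(v)=d^2+(v-y)^2.$$
Indeed, if $|v-y|\ge s/4$, then $b(v)\le9|v-y|$. Otherwise $b(v)\le3s$ and the denominator is at least $3n^2s/4$, so the quotient is at most $12d^2$.

Since $|P|\le YS$, we conclude from (4.4) and (4.5) that
$$\Omega(f;1/n)\le C\int Y^2Sw\,dv\le Cd^4,\qquad \|f\|\le\int Yb^2Sw\,dv\le Cd^2s^2.$$
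For equal spacing, $s\le2d$. Together with (4.7), these bounds prove the theorem.

Theorem 5 shows that the factor $n^4$ in (3.8) is of the correct order. The term $e(f)$ is also needed. If $f\ne0$ vanishes on $X$ and equioscillates at $n+2$ points, then $\lambda=0$ and $E=\|f\|=e(f)$. Letting $\kappa\to0$, we see that the coefficient 1 of $e(f)$ in (3.4) cannot be lowered. We make no claim of optimality for the term $\kappa^2E$ in (3.6), or for the number $1/10$.

Finally, for monotone and convex approximation, the threshold of about $n/2$ points in Theorem 4 cannot be lowered by any choice of grid. Suppose $n\ge2m+2$. For $r=1$, Hermite interpolation with zero derivatives gives $\lambda=0$. For $r=2$, the same is achieved by adding a large multiple of $\prod_i(x-x_i)^2$ to the Lagrange interpolant. In both cases $f(x)=-x^r$ has $E\ge1/2$ for every $n$.
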